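# How De-anonymizable Can a Social Network Be? The Worst Case under Edge Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The de-anonymizability of a social network is the expected number of users that the best seedless attack matches between two edge-sampled copies of it. We ask how large this number can be over all networks on $n$ nodes, when the attacker may know the underlying topology. We first prove a non-asymptotic upper bound that depends only on $n$ and the two sampling rates. We then determine the worst case when the smaller rate is $(c+o(1))\ln n/n$. For $c<e$ it is $n^{\alpha+o(1)}$, with an explicit exponent $\alpha\in(0,1)$ that depends on both rates. For $c\ge e$, the largest fraction of matched users tends to $\min\{1,2-2e/c\}$. Finally, we show that for equal rates and $c<e$, the worst-case exponent is approached by networks with polynomially fewer than $n$ orbits. In this regime, every network that approaches it must contain many users with almost identical neighborhoods.

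## 1 INTRODUCTION

Removing names from a social network does not protect its users, because an attacker can align the published graph with a correlated graph in which the names are known [11]. In the standard model [12], the two graphs are obtained from one underlying network $G$ by keeping each edge with probabilities $s_1$ and $s_2$.

Miao, Wang, Fu and Lin [10] measure the risk by **de-anonymizability**, the largest expected number of correctly matched nodes. They express it, for any topology, as the maximum diagonal sum of a matching probability matrix, and they bound it by the number of orbits of either sample. This bound says nothing when the samples are asymmetric.

Since their definition covers every topology, it raises an extremal problem. *At given sampling rates, how many users can be matched in the most vulnerable network? Does that network avoid symmetry, as the orbit bound suggests?* An answer to the first question is a guarantee for every network, every prior on networks, and every seedless attack.

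Take $s_1\le s_2$. Our contributions are as follows. In (2)–(4) we assume $ns_i/\ln n\to c_i$, where $0<c_1<\infty$ and $c_2$ may be infinite.

(1) We bound the expected de-anonymizability of every network by an explicit function of $n,s_1,s_2$ (Theorem 4.3).

(2) We show that the worst case is $n^{\alpha(c_1,c_2)+o(1)}$, where $\alpha<1$ for $c_1<e$ (Theorem 5.2). Numerically, $\alpha(1,1)\approx0.66$ and $\alpha(1,\infty)\approx0.72$.

(3) We show that the worst-case fraction of matched nodes tends to $0$ for $c_1\le e$, to $2-2e/c_1$ for $e\le c_1\le2e$, and to $1$ for $c_1\ge2e$ (Theorem 5.3).

(4) For equal rates and $c_1<e$, we show that networks with at most $n^{(1+\alpha)/2}$ orbits approach the exponent $\alpha$, and that approximate twins are necessary to approach it (Theorem 6.2).

Section 2 reviews related work and Section 3 gives the definitions. Section 4 proves the upper bounds, and Section 5 constructs networks that attain them. Section 6 studies the symmetry of extremal networks, and Section 7 concludes.

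## 2 RELATED WORK

### 2.1 Limits of De-anonymization

The sharp limits known to us assume a random model for $G$. Cullina and Kiyavash [4] treated exact recovery for Erdős–Rényi graphs. For a dense parent $G(n,p)$ and equal rates, Wu, Xu and Yu [17] found an all-or-nothing transition at $nps^2(\ln(1/p)-1+p)=2\ln n$. For sparser parents, Ding and Du [5] found the partial recovery threshold, and Du [6] almost completely determined the optimal fraction. Vassaux [15] gave a general feasibility criterion, with a converse for sparse inhomogeneous models.

These converses rely on the randomness of $G$, and they do not extend to all priors. For constant $p$, the transition of [17] occurs at $s\asymp\sqrt{\ln n/n}$. The worst-case transition occurs at $s\asymp\ln n/n$ and is continuous. We know of no earlier work on the maximum over topologies.

### 2.2 Channel Coding and Permanents

Once the neighbors of a node are identified, its sampled neighborhood resembles the output of a Poisson channel. Our constant $e$ comes from the capacity of that channel [18], and $\alpha$ is related to strong converse exponents [1]. The quantity $\sum_y\max_jP_j(y)$ used below is the exponential of maximal leakage [8].

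Decoding a shuffled codebook is the bee identification problem [14]. Permanents have been used for it in [9], and for comparing shuffled with independent samples in [7]. We use Brègman's inequality [3], extended to real matrices in the known manner (see [13]). Our degree signatures follow the idea of [2], and the expansion over cycles in Section 5.3 follows [4, 17].

### 2.3 Symmetry and De-anonymization

Symmetry has served as a defense [16, 19] and as an upper bound on de-anonymizability [10]. Section 6 gives a regime in which approximate symmetry is necessary for maximal vulnerability.

## 3 PRELIMINARY DEFINITIONS AND CONCEPTS

### 3.1 De-anonymization Problem

Let $G=(V,E)$ have $n\ge3$ nodes, with neighborhoods $N(v)$ and degrees $d_v$. Let $0<s_1\le s_2\le1$ and $s_1<1$. For $i=1,2$, keep each edge with probability $s_i$, and place each node $v$ at the *position* $f_i(v)$, where $f_i:V\to[n]$ is a uniform bijection. All choices are independent. The resulting graph on $[n]$ is the *sample* $G_i$.

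An attack computes a permutation $\sigma$ of $[n]$ from $G,G_1,G_2$. Node $v$ is *matched* if $\sigma(f_1(v))=f_2(v)$. Put
$$C_{iv}=P(f_1(v)=i\mid G_1),\qquad D_{jv}=P(f_2(v)=j\mid G_2).$$
These are the homomorphism transition matrices of [10]. Given the samples, the best attack matches $h(CD^T)$ nodes in expectation, where $h$ denotes the maximum diagonal sum.

### 3.2 Worst-case De-anonymizability

**Definition 3.1.** Let $\mathcal H(G)=\mathbb E\,h(CD^T)$, and let $\mathcal H_n(s_1,s_2)$ be the maximum of $\mathcal H(G)$ over all graphs on $n$ nodes.

If $G$ is drawn from a prior, revealing it can only help the attacker. Thus $\mathcal H_n$ is also the maximum of the expected de-anonymizability over all priors. It is nondecreasing in both rates, since the attacker can discard edges.

### 3.3 The Exponent

Write
$$w_s(d,k)=\binom nk s^k(1-s)^{d-k},\qquad q_s(d,k)=P(\mathrm{Bin}(d,s)\ge k).$$
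Let $I(\kappa,\mu)=\kappa\ln(\kappa/\mu)-\kappa+\mu$ if $\kappa\ge\mu$, and $I(\kappa,\mu)=0$ otherwise. We use Chernoff bounds and the standard estimate
$$q_\theta(m,k)=n^{-I(\kappa,\mu)+o(1)},\tag{1}$$
valid when $\theta\to0$, $m\theta/\ln n\to\mu\in(0,\infty)$ and $k/\ln n\to\kappa\in(0,\infty)$.

**Definition 3.2.** The *logarithmic regime* is $ns_i/\ln n\to c_i$, with $0<c_1<\infty$ and $c_1\le c_2\le\infty$. Its exponent is
$$\alpha=\alpha(c_1,c_2)=\sup_{0<p<1,\ \kappa>0}\Big[\min\{\kappa\ln(1/p),\ 1-I(\kappa,c_2p)\}-I(\kappa,c_1p)\Big].$$

We also use
$$F_1(p,\kappa)=\kappa\ln(ec_1/\kappa)-c_1p,\qquad F_2(p,\kappa)=1-I(\kappa,c_1p)-I(\kappa,c_2p).$$
We have $F_1\le\kappa\ln(1/p)-I(\kappa,c_1p)$, with equality for $\kappa\ge c_1p$. Raising a smaller $\kappa$ to $c_1p$ does not decrease the expression in Definition 3.2. Hence
$$\alpha=\sup\min\{F_1,F_2\}.\tag{2}$$

**Proposition 3.3.** *In the logarithmic regime:*

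*(a) $\alpha>0$, and $\alpha<1$ if $c_1<e$.*

*(b) Suppose that $0\le k\le d<n$, $w_{s_1}(d,k)\ge n^{\Omega(1)}$ and $q_{s_1}(d,k)\ge1/n$ along a sequence of $n$. Then there are $p\in(0,1)$ and $\kappa>0$ such that, along a subsequence,*
$$w_{s_1}(d,k)=n^{F_1(p,\kappa)+o(1)},\qquad n\,q_{s_1}(d,k)\,q_{s_2}(d,k)=n^{F_2(p,\kappa)+o(1)}.$$

*Proof.* (a) Taking $p=1/e$ and $\kappa=c_1/e$ gives $\alpha\ge\min\{1,c_1/e\}$. For $0<\theta<1$, use $\min\{u,1\}\le1-\theta+\theta u$ and maximize over $\kappa$. This gives
$$\alpha\le1-\theta+c_1\sup_p(p^{1-\theta}-p)\le1-\theta+\frac{c_1\theta}{e(1-\theta)},$$
which is less than $1$ for $c_1<e$ and small $\theta$.

(b) Since $w_{s_1}\le(ens_1/k)^k$, we have $k=\Theta(\ln n)$. Pass to a subsequence with $k/\ln n\to\kappa$ and $d/n\to p$. Stirling's formula gives the first limit. The inequality $F_1(1,\kappa)\le0$ excludes $p=1$, and $q_{s_1}\le(eds_1/k)^k$ excludes $p=0$. The second limit follows from (1), using $q_{s_2}\to1$ if $c_2=\infty$. □

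## 4 DE-ANONYMIZABILITY OF ARBITRARY GRAPHS

An attacker can identify a node by elimination, using what is known about all other nodes. We first limit this gain for independent observations, and then reduce graphs to that case.

### 4.1 Shuffled Independent Observations

**Proposition 4.1.** *Let $P_1,\dots,P_t$ be distributions on a finite set, and let $\pi$ be a uniform permutation of $[t]$. Given $\pi$, draw $Y_i\sim P_{\pi(i)}$ independently. Let $J_1,\dots,J_t\subseteq[t]$ be lists of size at most $L\ge1$, computed from the whole vector $Y$. Then $X=|\{i:\pi(i)\in J_i\}|$ satisfies*
$$\mathbb EX\le(13+6\ln t)\,L\sum_y\max_jP_j(y).$$

*Proof.* Brègman's inequality states that a 0–1 matrix with row sums $a_i\ge1$ has permanent at most $\prod_i(a_i!)^{1/a_i}$.

Let $\Gamma$ be a nonnegative $t\times t$ matrix with row sums $r_i>0$ and row maxima $m_i$. Put $a_i=\lfloor r_i/m_i\rfloor$. Row $i$ is $r_i/a_i$ times a convex combination of 0–1 vectors with $a_i$ ones. By multilinearity, $\operatorname{per}\Gamma\le\prod_i r_i(a_i!)^{1/a_i}/a_i$.

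From $a!\le e\sqrt a(a/e)^a$ and $e^x\le1+2x$ on $[0,1]$, we obtain $(a!)^{1/a}/a\le e^{-1}(1+(2+\ln a)/a)$. Since $r_i/a_i\le2m_i$,
$$\operatorname{per}\Gamma\le e^{-t}\prod_i\big(r_i+(4+2\ln t)m_i\big).$$
This also holds if a row vanishes.

Apply this to $\Gamma_{ij}=P_j(y_i)2^{\mathbb 1\{j\in J_i\}}$. With $g(y)=L\max_jP_j(y)$, we have $r_i\le\sum_jP_j(y_i)+g(y_i)$ and $m_i\le2g(y_i)$. Put $\Lambda=(9+4\ln t)\sum_yg(y)$. Then
$$\mathbb E2^X=\frac1{t!}\sum_{y_1,\dots,y_t}\operatorname{per}\Gamma\le\frac{e^{-t}}{t!}(t+\Lambda)^t\le e^\Lambda.$$
Jensen's inequality finishes the proof. □

### 4.2 Nodes of Small Sampled Degree

Consider one sample of rate $s\le1/2$ and an integer $\ell\ge6ns$. Fix $U\subseteq V$ and integer cutoffs $k_v\le\min\{d_v,\ell\}+1$ for $v\in U$. A node $v\in U$ is *light* if its sampled degree is less than $k_v$, and *heavy* otherwise. A family of lists, one for each position, *catches* $v$ if $v$ belongs to the list at its own position.

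**Proposition 4.2.** *Suppose that each $v\in U$ is light with probability at least $1/2$, and that $w_s(d_v,k)\le B$ for $k<k_v$. There are a random set $T$ of light nodes and side information $\mathcal S$ such that:*

*(a) Given the sample and all positions, each light node lies in $T$ with probability at least $1/(e(\ell+1))$.*

*(b) No sampled edge lies inside $T$, and $\mathcal S$ reveals $T$ and the position of every node outside $T$.*

*(c) Lists of size at most $L\ge1$, computed from the sample and $\mathcal S$, catch $O(\ell LB\ln n)$ nodes of $T$ in expectation.*

*Consequently, such lists computed from the sample and independent data catch $O(\ell^2LB\ln n)$ light nodes in expectation.*

*Proof.* Put each node of $U$ into $T_0$ independently with probability $\theta=1/(\ell+1)$. Let $T$ consist of the light nodes of $T_0$ with no sampled neighbor in $T_0$. Let $\mathcal S$ consist of $T_0$, $T$, the positions of the nodes outside $T$, and the sampled edges avoiding $T$. Then (b) holds, and (a) follows from $\theta(1-\theta)^\ell\ge\theta/e$.

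Given $\mathcal S$, the nodes of $T$ occupy the remaining positions in uniform order. Their sampled neighborhoods are independent. That of $v$ has the law $P_v$ of an $s$-sample of $N(v)\setminus T_0$, conditioned to have size less than $k_v$. The conditioning event has probability at least $1/2$, so
$$P_v(y)\le2(1-s)^{-|T_0|}B\Big/\binom n{|y|}.$$
Only sets with $|y|\le\ell$ occur, so $\sum_y\max_vP_v(y)\le2(\ell+1)B(1-s)^{-|T_0|}$. Also $\mathbb E(1-s)^{-|T_0|}\le e^{2\theta sn}\le2$. Proposition 4.1 now gives (c). The last assertion follows from (a) and (c). □

### 4.3 Main Bound

**Theorem 4.3.** *Let $\bar s=s_2$ if $s_2<1$, and $\bar s=s_1$ if $s_2=1$. Put $\ell=\lceil6\max\{n\bar s,\ln n\}\rceil$ and*
$$A=\max_{0\le k\le d<n}\min\big\{w_{s_1}(d,k),\ n\,q_{s_1}(d,k)\,q_{s_2}(d,k)\big\}.$$
*Then $\mathcal H_n(s_1,s_2)=O(A\ell^2\ln^2n)$, with an absolute implied constant.*

*Proof.* Taking $d=k=0$ shows $A\ge1$. We may assume $A<n/4$ and $\bar s\le1/2$, since otherwise the bound is trivial. Fix $G$ and an attack.

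Let $k_v$ be the least $k\le\min\{d_v,\ell\}$ with $w_{s_1}(d_v,k)>A$. If there is none, use the *default* $k_v=\min\{d_v,\ell\}+1$. Write $q_i(v)=q_{s_i}(d_v,k_v)$. In the default case, $q_1(v)\le2^{-\ell}\le1/n$. Together with the definition of $A$, this gives
$$n\,q_1(v)q_2(v)\le A\quad\text{for all }v.\tag{3}$$
Since $q_1(v)\le q_2(v)$, it follows that $q_1(v)<1/2$.

*Nodes light in $G_1$.* Give position $i$ the list $\{f_2^{-1}(\sigma(i))\}$. By Proposition 4.2, the attack matches $O(A\ell^2\ln n)$ of these nodes in expectation.

*Nodes heavy in $G_1$.* Given $f_1,G_1,G_2$, node $v$ is matched with probability at most $\max_jD_{jv}$. By independence, the heavy nodes contribute at most
$$\sum_vq_1(v)\,\mathbb E\max_jD_{jv}.\tag{4}$$
Nodes with $q_1(v)\le2A/n$ contribute at most $2A$. Any other node has a non-default cutoff and, by (3), $q_2(v)<1/2$. In particular, no other node exists if $s_2=1$.

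Split the other nodes into $O(\ln n)$ classes $U$, on each of which $\lambda/2<q_1(v)\le\lambda$ for some $\lambda>2A/n$. Fix a class and put $L=n\lambda/A$. Give position $j$ of $G_2$ the list $\{v:D_{jv}>1/L\}$, which has size at most $L$. Since $D$ consists of posterior probabilities,
$$\mathbb E\max_jD_{jv}\le1/L+P(v\text{ is caught}).$$

The ratio $w_{s_2}(d,k)/w_{s_1}(d,k)$ is the likelihood ratio of the two binomial laws, and is nondecreasing in $k$. Hence for $v\in U$ and $k<k_v$, by (3),
$$w_{s_2}(d_v,k)\le A\,\frac{q_2(v)}{q_1(v)}\le\frac{4A^2}{n\lambda^2}=:B.$$
Apply Proposition 4.2 to $G_2$, and count all nodes heavy in $G_2$ as caught. The class contributes to (4) at most
$$\frac{\lambda n}{L}+\lambda\sum_{v\in U}q_2(v)+O(\lambda LB\,\ell^2\ln n).$$
The first term equals $A$, the second is at most $2A$ by (3), and $\lambda LB=4A$. Summing over the classes completes the proof. □

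### 4.4 An Upper Bound on the Matched Fraction

**Proposition 4.4.** *In the logarithmic regime, let $y\in(0,1)$ satisfy $y>2-2e/c_1$. Uniformly over graphs and attacks, the probability of matching at least $yn$ nodes is $e^{-\Omega(n\ln n)}$.*

*Proof.* Write $s=s_1$, and fix $S\subseteq V$ of size $t=\lceil yn\rceil$. Reveal $f_2$, the values of $f_1$ outside $S$, and the edges of the first sample that avoid $S$. To match all of $S$, the attacker must select the true one of $t!$ equally likely placements.

The remaining observation is a subset $z$ of $b=\binom n2-\binom{n-t}2$ pairs of positions. Let $d$ be the number of edges of $G$ meeting $S$. Under each placement, $P(z)$ is either $0$ or $s^{|z|}(1-s)^{d-|z|}$. Let $R$ be the law that includes each of the $b$ pairs independently with probability $s/e$. Then
$$P(z)/R(z)\le\exp\big((1+s)|z|-sd+sb/(e-s)\big).$$

For fixed $\delta>0$, the event $|z|>sd+\delta n\ln n$ has probability $e^{-\Omega(n\ln n)}$. Summing over all other $z$, the probability of a correct selection is at most
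$$e^{-\Omega(n\ln n)}+\exp(sb/e+2\delta n\ln n)/t!.$$
Here $sb/e\sim(c_1/e)y(1-y/2)n\ln n$ and $\ln t!\sim yn\ln n$. By assumption $(c_1/e)(1-y/2)<1$, so the bound is $e^{-\Omega(n\ln n)}$ for small $\delta$. Take a union bound over the at most $2^n$ sets $S$. □

## 5 TWO EXTREMAL NETWORKS

Both networks contain *landmarks* and *targets*. The attacker recovers only the type of each landmark, and then uses these types to recognize targets.

### 5.1 Landmarks and Targets

Fix $p,x\in(0,1)$. Let $r=2\lceil(\ln n)^{1/4}\rceil$ and $Q=\lceil8r/p\rceil$. A *landmark type* is a pair $(a,u)$, where $a\in[r]$ is the *level* and $u\in\{0,1\}^r$ has $r/2$ ones. The number of types is $K=\exp(\Theta(r))$. It is $n^{o(1)}$ and exceeds every fixed power of $\ln n$.

For each type $(a,u)$ and each $z\in\mathbb Z_Q$, create $\lfloor(1-x)n/(KQ)\rfloor$ landmarks. Join distinct landmarks with data $(a,u,z)$ and $(b,u',z')$ when
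$$(z+z')\bmod Q<a+b+r(u_b+u'_a).$$
The right side is at most $4r\le pQ/2$. Up to one node, a landmark of type $(a,u)$ is adjacent to the fraction
$$(a+b+r/2+ru_b)/Q\tag{5}$$
of level $b$.

The remaining $xn+n^{o(1)}$ nodes are targets, divided into groups. Each group receives an independent *codeword*, which contains each landmark type independently with probability $p$. Its members are joined to all landmarks whose type is in the codeword. There are two variants.

- In the **grouped network**, $x<1/4$, there are $\lfloor n^\beta\rfloor$ groups of sizes differing by at most one, for a fixed $\beta\in(0,1)$, and no two targets are adjacent.
- In the **linked network**, each target forms its own group, and pairs of targets are joined independently with probability $p$.

Call $G$ *typical* if the following fractions all lie within $(1\pm K^{-1/3})p$: the fraction of types in each codeword, the fraction of targets adjacent to each landmark, and, in the linked network, the fraction of targets adjacent to each target. By Chernoff bounds, $G$ is typical with probability $1-n^{-\omega(1)}$.

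In a typical $G$, the normalized degrees $d_v/n$ have the following nominal values, up to $o(1/r)$. A landmark of level $a$ has $xp+(1-x)(a+(3r+1)/2)/Q$. A target has $(1-x)p$ in the grouped network and $p$ in the linked network. Different levels are $\Omega(1/r)$ apart, and the target value exceeds all landmark values by $\Omega(1)$.

The *typing rule* has two steps. First, classify each position as a target or a level by the nearest nominal sampled degree. Second, at a position of level $a$, count the neighbors classified as level $b$, and choose $u_b$ by the nearer of the two means given by (5). If $u$ does not have $r/2$ ones, output "target".

**Proposition 5.1.** *Let $G$ be typical, let $s=\Theta(\ln n/n)$, and let $v\ne j$. Conditionally on any configuration of sampled edges at $j$, node $v$ is typed correctly with probability $1-\exp(-\Omega(\sqrt{\ln n}))$. Its estimated type depends only on the edges incident to nodes within distance two of $v$ in the sample.*

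*Proof.* The edges at $j$ change every other degree by at most one, as does conditioning on one further edge. The nominal sampled degrees are $O(\ln n)$ and are $\Omega(\ln n/r)$ apart. Under either conditioning, the first step therefore fails at a node other than $j$ with probability $\zeta\le\exp(-\Omega(\ln n/r^2))$.

Summing over the possible edges at $v$, the first step succeeds at $v$ and at all its neighbors other than $j$ with probability $1-O(\zeta\ln n)$. The counts in the second step are then correct to within one. Their two possible means are $O(\ln n/r)$ and differ by $\Omega(\ln n/r)$. A Chernoff bound and a union bound over the $r$ levels give the claim. Locality follows from the description of the rule. □

### 5.2 The Grouped Network and the Exponent

**Theorem 5.2.** *In the logarithmic regime, $\mathcal H_n(s_1,s_2)=n^{\alpha(c_1,c_2)+o(1)}$.*

*Proof.* For the upper bound, raise $s_2$ to $1$ if $c_2=\infty$. Then $\ell=O(\ln n)$ in Theorem 4.3, and Proposition 3.3(b) with (2) gives $A\le n^{\alpha+o(1)}$.

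For the lower bound, fix $p,\kappa$ for which the expression in Definition 3.2 is positive, and fix a small $x$. If $c_2=\infty$, thin $G_2$ so that $c_2$ is finite and $c_2(1-x)p\ge\kappa$, keeping $s_2\ge s_1$. Put $I_i=I(\kappa,c_i(1-x)p)$, so that $I_1\ge I_2$. Let $k=\lceil\kappa\ln n\rceil$ and take the grouped network with
$$0<\beta<\min\{\kappa\ln(1/p),\,1-I_2\}.$$

*The attack.* A position *fits* a codeword if its neighbors have at least $k$ distinct estimated landmark types, all in that codeword. In each sample, a position that fits exactly one codeword goes into the bin of that codeword. Match corresponding bins by uniformly random maximum matchings, and extend to a permutation.

Fix a target $j$ with codeword $W$. Let $E_j$ be the event that its neighbors have at least $k$ distinct true types in each sample. In sample $i$, each type of $W$ is hit independently with probability $\tau_i\sim c_i(1-x)\ln n/K$. By (1),
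$$P(E_j)=n^{-I_1-I_2+o(1)}.$$

Condition on $E_j$. With probability $1-n^{-\omega(1)}$, the graph is still typical and all sampled degrees are at most $\ln^2n$. By Proposition 5.1, the neighbors of $j$ are typed correctly with probability $1-o(1)$. Their types lie in some other codeword with probability at most $2n^\beta p^k=o(1)$. Thus $j$ enters the bin of $W$ in both samples with probability $1-o(1)$.

*The size of the bin.* Every member of the bin in sample $i$ has degree at least $k$. Every node of a typical $G$ has degree at most $(1+o(1))(1-x)pn$. We separate the members by their distance, in the sample, from the group of $j$.

(i) There are $O(\ln^6n)$ nodes within distance three of $j$.

(ii) Any other member within distance three of the group ends a path of length at most three that starts in the group. It has at least $k-1$ further edges. The path and these edges avoid $j$, so given $G$ they are independent of $E_j$. Counting paths and using (1), the expected number of such members is at most $n^{1-\beta-I_i+o(1)}$.

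(iii) Let $G_i^\circ$ be the sample with all edges at the group deleted. By locality, each remaining member also fits $W$ in $G_i^\circ$. This graph is independent of $(W,E_j)$, and has at most $n^{1-I_i+o(1)}$ nodes of degree at least $k$ in expectation. Given $E_j$ and $|W|$, the codeword $W$ is uniform among sets of its size. For typical $|W|$, each such node therefore fits $W$ with probability at most $(|W|/K)^k\le2n^{-\beta}$.

Since $1-\beta-I_2>0$, Markov's inequality bounds both bins by $n^{1-\beta-I_2+o(1)}$ with conditional probability $1-o(1)$. A given pair in bins of sizes $m_1,m_2$ is matched with probability $1/\max\{m_1,m_2\}$. Removing the conditioning, $j$ is matched with probability at least $n^{\beta-1-I_1-o(1)}$.

Summing over targets, some realization of $G$ has $\mathcal H(G)\ge n^{\beta-I_1-o(1)}$. Let $\beta$ tend to its upper limit, let $x\to0$, and take the supremum over $p,\kappa$. □

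### 5.3 The Linked Network and the Fraction

**Theorem 5.3.** *In the logarithmic regime,*
$$\lim_{n\to\infty}\frac{\mathcal H_n(s_1,s_2)}n=\begin{cases}0,&c_1\le e,\\ 2-2e/c_1,&e\le c_1\le2e,\\ 1,&c_1\ge2e.\end{cases}$$

*Proof.* Proposition 4.4 gives the upper bound. For the lower bound, let $c=c_1>e$, and thin $G_2$ to rate $s=s_1$. Take the linked network with $p=1/e$ and $x<\min\{1,2-2e/c\}$. It suffices to label $xn-o(n)$ targets correctly in one sample, with high probability. The attacker then labels both samples and matches equal labels.

*The attack.* Choose a largest partial injection from positions typed as targets to targets, subject to two conditions. Edges between chosen positions map to edges of $G$. The estimated landmark types adjacent to each chosen position lie in the codeword of its label.

Call a target *clean* if it and all its sampled neighbors are typed correctly. By Proposition 5.1, with high probability only $o(n)$ nodes are mistyped and only $o(n)$ targets are not clean. The true labelling of the clean targets satisfies both conditions. Hence the chosen injection covers all but $o(n)$ clean targets. Extend its restriction to these targets to a permutation $\pi$ of all targets, and let $Z$ be the set of $o(n)$ targets added in the extension.

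A *slot* is a pair of targets, or a pair consisting of a target and a landmark type. Put $\xi_a=1$ if $G$ has the edges corresponding to slot $a$, and $\xi_a=0$ otherwise. A slot is *seen* if one of its edges is sampled. The slots are independent, and $P(\xi_a=1)=p$. Given $\xi_a=1$, the slot is seen with probability $\theta_a$, equal to $s$ for the first kind and to $\tau\sim c(1-x)\ln n/K$ for the second. By construction,
$$\xi_{\pi a}=1\quad\text{for every seen slot }a\text{ avoiding }Z.\tag{6}$$

*Excluding wrong permutations.* Fix a deterministic pair $(\pi,Z)$. Let $\mathcal E$ be the set of slots that avoid $Z$ and are moved by $\pi$. Let $\Psi$ be the product of $\xi_{\pi a}/p$ over the seen slots $a\in\mathcal E$. Then
$$\mathbb E\Psi=\mathbb E\prod_{a\in\mathcal E}\big(1+\theta_a\xi_a(\xi_{\pi a}/p-1)\big).$$
In the expansion, a term has mean zero unless its slots form a union of cycles of $\pi$. In that case its mean is $\prod\theta_a(1-p)$. These cycles have length at least two, so
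$$\mathbb E\Psi\le\exp(n^2s^2+nK\tau^2)=e^{o(n)}.$$
If (6) holds and at least $m$ slots of $\mathcal E$ are seen, then $\Psi\ge e^m$. This event has probability at most $e^{-m+o(n)}$.

Fix $\varepsilon>0$ and a much smaller $\delta>0$. A set $S$ of $yn$ targets meets $\big((c/e)y(1-y/2)+o(1)\big)n\ln n$ seen slots in expectation. By a Chernoff bound and a union bound over $4^n$ pairs, with high probability all $S$ and all $Z$ with $|Z|\le\delta n$ have at least
$$\big((c/e)y(1-y/2)-O(\delta)\big)n\ln n$$
seen slots meeting $S$ and avoiding $Z$. If $S$ is the set moved by $\pi$, all but at most $n$ of these slots lie in $\mathcal E$.

There are at most $4^nn^{yn}$ pairs $(\pi,Z)$ in which $\pi$ moves $yn$ targets. For $\varepsilon\le y\le x+o(1)$, the quantity $(c/e)(1-y/2)$ exceeds $1$ by a constant. A union bound therefore excludes (6) for all such pairs with $|Z|\le\delta n$. Thus the permutation found by the attack moves fewer than $\varepsilon n$ targets with high probability. □

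## 6 SYMMETRY OF EXTREMAL NETWORKS

In this section $s_1=s_2=s$ and $ns/\ln n\to c\in(0,e)$. Write $\alpha=\alpha(c,c)$, $w=w_s$, $q=q_s$ and $\rho=n^{-(1-\alpha)/2}$, so that $n\rho^2=n^\alpha$.

The grouped network suggests why twins help the attacker. Suppose a target is recognizable in each sample with probability $\rho$. A codeword carried by one target then yields about $\rho^2$ matches. A codeword shared by $1/\rho$ twins has about one recognizable member in each sample, and yields about $\rho$ matches. We now prove that approximate twins cannot be avoided.

**Proposition 6.1.** *At every maximizer in (2), $F_1=F_2=\alpha$. Moreover, for each $\delta>0$ there is $\varepsilon(\delta)\in(0,\delta)$ such that, for large $n$ and $0\le k\le d<n$,*
$$w(d,k)\ge n^{\alpha-\varepsilon(\delta)},\quad q(d,k)\ge\rho n^{-\varepsilon(\delta)}\quad\Longrightarrow\quad w(d,k)\le n^{\alpha+\delta},\quad q(d,k)\le\rho n^\delta.$$

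*Proof.* Both functions are continuous. The function $F_1$ strictly decreases in $p$, and $F_2$ strictly increases in $p$ wherever $F_2<1$. Suppose both are at least $\alpha<1$ and one exceeds $\alpha$. A small change of $p$ then makes both exceed $\alpha$, contradicting (2). If the implication failed for arbitrarily small $\varepsilon$, Proposition 3.3(b) would produce such a point. □

Call $u,v$ *$\gamma$-twins* if $|N(u)\triangle N(v)|\le\gamma n$, allowing $u=v$.

**Theorem 6.2.** *Let $s_1=s_2=s$ and $ns/\ln n\to c\in(0,e)$.*

*(a) For every $\varepsilon>0$ and all large $n$, some graph with at most $n^{(1+\alpha)/2}$ orbits has $\mathcal H(G)\ge n^{\alpha-\varepsilon}$.*

*(b) For all $\gamma,\eta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for large $n$. If $\mathcal H(G)\ge n^{\alpha-\varepsilon}$, then more than $n^{1-\eta}$ nodes each have more than $n^{(1-\alpha)/2-\eta}$ $\gamma$-twins.*

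*Proof.* (a) The conditions $F_1,F_2\ge\alpha/2$ confine $(p,\kappa)$ to a compact subset of $(0,1)\times(0,\infty)$, so (2) has a maximizer. By Proposition 6.1, it satisfies $\kappa\ln(1/p)=1-I(\kappa,cp)=(1+\alpha)/2$. Use it in Section 5.2. The network has at most $n^\beta+KQ$ orbits, and $\beta<(1+\alpha)/2$.

(b) Call a node *crowded* if it has more than $n^{-\eta}/\rho$ $\gamma$-twins. Suppose that at most $n^{1-\eta}$ nodes are crowded. We show $\mathcal H(G)\le n^{\alpha-\Omega(1)}$. All counts below are expectations.

Since $w(d,k)\le(ens/k)^k$, there is $\kappa_0>0$ such that $w(d,k)\ge n^{\alpha/2}$ implies $k\ge\kappa_0\ln n$. Fix
$$0<\delta<\tfrac1{12}\min\{\eta,\ \gamma\kappa_0/2,\ \alpha,\ 1-\alpha\},$$
and put $\varepsilon_1=\varepsilon(\delta)$, $\varepsilon_2=\varepsilon(\varepsilon_1/2)$ and $\bar\rho=\rho n^{\varepsilon_1/2}\le\rho n^\delta$.

*Step 1: restricting the sampled degrees.* Define $\ell$ and $k_v$ as in Theorem 4.3, with $n^{\alpha-\varepsilon_2}$ in place of $A$. Throughout, "heavy" refers to these cutoffs. Proposition 6.1 shows that each node is heavy with probability at most $\bar\rho$. By Proposition 4.2, nodes light in some sample contribute at most $n^{\alpha-\varepsilon_2+o(1)}$ matches. Among nodes heavy in both, those with default cutoffs contribute at most $1$, and crowded nodes contribute at most $n^{1-\eta}\bar\rho^2\le n^{\alpha-\eta+2\delta}$.

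Let $k_v^+$ be the least $k$ with $q(d_v,k)<\rho n^{-\varepsilon_1}$. Then $k_v^+\le\min\{d_v,\ell\}+1$, and Proposition 6.1 gives $w(d_v,k)\le n^{\alpha+\delta}$ for $k<k_v^+$. At most $2n\bar\rho\rho n^{-\varepsilon_1}=2n^{\alpha-\varepsilon_1/2}$ nodes are heavy in one sample and have degree at least $k_v^+$ in the other.

Split the uncrowded nodes with non-default cutoffs into $O(\ln n)$ classes according to $k_v$. Fix a class $U$, with common cutoff $k\ge\kappa_0\ln n$. It remains to count its matched nodes whose degrees lie in $[k,k_v^+)$ in both samples.

Apply Proposition 4.2 independently to both samples, using $U$, the cutoffs $k_v^+$, and $B=n^{\alpha+\delta}$. This gives $T_i$ and $\mathcal S_i$. At the cost of a factor $O(\ell^2)$, we may count only nodes of $T_1\cap T_2$.

*Step 2: removing large posterior probabilities.* Let $\tilde C_{iv}=P(f_1(v)=i\mid G_1,\mathcal S_1)$ for $v\in T_1$, and $\tilde C_{iv}=0$ otherwise. Define $\tilde D$ in the same way for the second sample. Put $L=n^{-4\delta}/\rho\ge1$.

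By Proposition 4.2(c), at most $Ln^{\alpha+\delta+o(1)}$ nodes have $\tilde C_{f_1(v),v}>1/L$. Each is heavy in the other sample with probability at most $\bar\rho$, independently of the first sample. They therefore contribute at most $n^{\alpha-2\delta+o(1)}$ matches. The same holds for $\tilde D$.

Obtain $C',D'$ from $\tilde C,\tilde D$ by setting to zero all entries above $1/L$ and all rows of positions with degree below $k$. The remaining contribution is at most
$$X=\mathbb E\sum_i(C'D'^T)_{i,\sigma(i)}.$$
The matrix $C'$ has at most $n\bar\rho$ nonzero rows in expectation. Moreover, $C'$ and $D'$ are independent and identically distributed. By Cauchy–Schwarz,
$$X^2\le n\bar\rho\ \mathbb E\|C'D'^T\|_F^2=n\bar\rho\sum_{u,v\in U}R_{uv}^2,\qquad R=\mathbb E\,C'^TC'.\tag{7}$$

*Step 3: using the lack of twins.* Since $C'\le\tilde C$,
$$R_{uv}\le\mathbb E\sum_iC'_{iu}\tilde C_{iv}=\mathbb E\big[C'_{f_1(v),u}\mathbb 1\{v\in T_1\}\big].$$
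Thus $\sum_uR_{uv}\le\bar\rho$ and $R_{uv}\le\bar\rho/L$.

Suppose $u,v$ are not $\gamma$-twins. Since $R$ is symmetric, we may assume $d_u\le d_v$, so that $|N(v)\setminus N(u)|\ge\gamma n/2$. If $C'_{f_1(v),u}>0$, then $v$ has at least $k$ sampled neighbors. By Proposition 4.2(b) their identities are revealed, so they all lie in $N(u)$. Consequently,
$$R_{uv}\le(\bar\rho/L)(1-\gamma/2)^k\le(\bar\rho/L)\,n^{-\gamma\kappa_0/2}.$$

Separate the twin pairs from the others in (7), and use $\bar\rho/L\le\rho^2n^{5\delta}$. We obtain
$$X^2\le n\bar\rho\left[\frac{n^{1-\eta}}\rho\Big(\frac{\bar\rho}L\Big)^2+n\bar\rho\,\frac{\bar\rho}L\,n^{-\gamma\kappa_0/2}\right]\le n^{2\alpha}\big(n^{11\delta-\eta}+n^{7\delta-\gamma\kappa_0/2}\big).$$
By the choice of $\delta$, every contribution is at most $n^{\alpha-\Omega(1)}$. The polylogarithmic factors do not affect this bound. □

## 7 CONCLUSIONS

When the smaller sampling rate is of order $\ln n/n$, we have determined the exponent and the limiting fraction of the worst-case de-anonymizability. Sampling at a rate of at most $(e-\varepsilon)\ln n/n$ limits every seedless attack, on every network, to a polynomially small expected fraction of the users. The constant $e$ cannot be increased. For equal rates below this threshold, the most vulnerable networks necessarily contain many approximate twins.

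Two questions remain. Our extremal networks are dense, so the bounds are valid for sparse networks but need not be tight there, and we have not determined the worst case under a degree constraint. Also, the attack in Section 5.3 uses exhaustive search, and we do not know whether the fraction $2-2e/c_1$ can be reached in polynomial time.
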